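\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{MIACE under Model Uncertainty:\\
The Exact Attainment Range for Delayed Positive Cascades\\
with an Unknown Dominant Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tomov's criterion MIACE is a Euclidean norm, with effort weight $\alpha$,
of the absolute areas of the tracking error and the centered command.
He found when its lower bound is attained for an exactly known delayed
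cascade, and gave one law that attains it for a whole class of nonlinear
first-order plants without delay. We determine how far these results can
be combined. The plant is a unit-gain cascade whose output is measured
exactly. One lag has an unknown state-dependent time constant in
$[1,\tau]$. The others are known and linear, with time constants at most
one, and the delay lies in a given interval. One deterministic causal
controller attains the bound for all these plants if and only if two
explicit scalar inequalities have a common solution. For a single lag
with known delay $\delta$ and no upper bound on its time constant, the
condition is $\delta\le\log(1+\alpha)$, compared with $\delta<\alpha$ for
the known unit lag. The order of the lags matters: if a unit lag precedes
the uncertain one, then attainment fails for every $\tau>1$, every weight
and every delay. For a known delay, a proper linear internal-model
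controller reaches every weight strictly above the threshold and is
globally exponentially stabilizing. For the single lag with
$\delta>\log(1+\alpha)$, we also find the exact worst-case loss among
controllers that keep the output monotone.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An output that rises slowly invites the regulator to keep its command
high. This is safe as long as the plant stays slow. If the plant becomes
fast near its target and there is a delay, the regulator learns of the
change too late, because the command for one delay interval has already
been sent. A controller that is to be optimal for several plants must
therefore supply enough effort for the slow ones without making the
others overshoot.

The Module of Integral Absolute Complex Error (MIACE) allows this conflict
to be settled exactly. For a unit step it is
$\Mcal_\alpha=(A_e^2+\alpha A_u^2)^{1/2}$, where $A_e$ and $A_u$ are the
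absolute areas of the error and of the command measured from equilibrium.
\citet{Tomov2026} derives a lower bound for it from the plant balance and
proves two results about attaining that bound. The first concerns a known
cascade of linear lags with delay $\delta$, whose time constants have
maximum one and sum $\mu$. Some causal controller attains the bound if and
only if $\alpha>\mu+\delta-1$. The second concerns the delay-free plant
$y'=a(y)(w-y)$. There the law $w=1+(1-y)/\alpha$ attains the bound for
every positive locally Lipschitz $a$, without knowing $a$.

The first result needs an exact model, and the second allows neither delay
nor further states. The same paper bounds the change in cost caused by a
small delay error, but that estimate preserves neither attainment nor
monotonicity. It lists attainability under delay and model uncertainty
among its open directions.

We answer this question for cascades whose slowest lag is uncertain. That
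lag has an unknown state-dependent time constant with values in
$[1,\tau]$. The known lags have time constants at most one, and those
placed before the uncertain lag have transfer function $1/B(p)$. The delay
lies in $[\delta_-,\delta_+]$, and $\mu$ is one plus the sum of the known
time constants. Theorem~\ref{thm:main} shows that one deterministic causal
controller, measuring the output exactly, attains the bound of every such
plant if and only if
\begin{align}
 (\mu+\delta_-)\gamma+e^{\gamma\delta_+}-e^{\gamma\delta_-}
   &<1+\alpha, \label{eq:C1}\\
 (\tau-1)\gamma e^{\gamma\delta_+}
   &\le(1+\alpha)(\tau\gamma-1)B(-\gamma) \label{eq:C2}
\end{align}
for some real $\gamma\ge1$ that exceeds no zero of $B(-\gamma)$. The two
attainment statements of Tomov are the cases $\tau=1$, $\delta_-=\delta_+$
and $\mu=1$, $\delta_+=0$. Necessity covers nonlinear, adaptive and
infinite-dimensional controllers.

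The condition has consequences that neither special case shows. For a
single lag, the admissible delay falls from $\alpha$ to $\log(1+\alpha)$
when the time constant has no upper bound. It falls to the same value when
the lag is known and the delay may be anything in $[0,\delta_+]$, and the
two uncertainties together cost nothing more. As a known delay passes
$\log(1+\alpha)$, the tolerable range $\tau$ drops from infinity to less
than $1+1/\delta$. In a chain of unit lags, uncertainty in the first is
tolerated at large weights, while any uncertainty in a later one excludes
every weight.

Monotone tracking for known linear plants is well studied.
\citet{Darbha2003} and \citet{Taghavian2025} treat its feasibility, and
\citet{Gulgonul2026} treats monotone PI tuning with dead time.
\citet{MiddletonMiller2007} bound the delay uncertainty that linear
controllers can tolerate when the aim is stability. Exact limits over all
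causal controllers are known for scalar discrete-time adaptive problems
\citep{XieGuo2000,Ho2026}. We share with that work the device of
continuing an observed record by the least favorable consistent plant.

Our controller has the internal-model structure of
\citet{GarciaMorari1982}. It reconstructs a past value of the unknown
dynamics from the command and the output derivative, an idea used in
time-delay control \citep{YoucefToumiIto1990} and in disturbance
observers. The necessity proof is related to the Laplace-transform
argument by which a positive solution of a delay equation forces a real
characteristic root \citep{GyoriLadas1991}. Here the controller is
arbitrary, so only an inequality is available, and a truncated exponential
weight replaces analytic continuation. The area balance and the
exponential moment at rate one come from \citet{Tomov2026}. The
contribution is the exact range \eqref{eq:C1}--\eqref{eq:C2} and a
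controller that fills it. We know of no earlier result on simultaneous
MIACE attainment with delay.

\section{Plant class, area balance, and causal controllers}
\label{sec:problem}

Table~\ref{tab:notation} collects the symbols. Time is measured in units
of the least possible time constant of the uncertain lag. The reference is
a unit step at time zero, the plant starts from rest, and commands are
locally integrable functions. Integrals without limits run over
$(0,\infty)$. In shifts and convolutions, functions on $[0,\infty)$ are
extended by zero.

\begin{table}[htbp]
\centering\small
\caption{Notation.}
\label{tab:notation}
\begin{tabularx}{\linewidth}{@{}lX@{}}
\toprule
Symbol & Meaning\\
\midrule
$w,y,\ v,e$ & Command and output; $v=w-1$ and $e=1-y$.\\
$z,x$ & Input and state of the uncertain lag.\\
$s(x),\tau$ & Its time constant and the upper bound, $1\le s\le\tau$.\\
$f,g,b$ & $f=1-x$, $g=x'$, and $b=(s(x)-1)x'$.\\
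$B,D$ & Denominators of the known lags before and after the uncertain lag.\\
$k,\bar k,\gamma_B$ & Impulse response of $1/B$, its tail mass, and its slowest decay rate.\\
$\mu,S$ & Least sum of time constants, and area intercept of a given plant.\\
$\eps,m_\alpha$ & $\eps=1/(1+\alpha)$ and $m_\alpha=\sqrt{\alpha/(1+\alpha)}$.\\
$J_u(\gamma)$ & Exponential moment $\int e^{\gamma t}u(t)\dd t\in[0,\infty]$ of $u\ge0$.\\
\bottomrule
\end{tabularx}
\end{table}

Fix known polynomials
\[
 B(p)=\prod_j(1+\sigma_jp),\qquad D(p)=\prod_j(1+\sigma_j'p),\qquad
 0<\sigma_j,\sigma_j'\le1,
\]
where either product may be empty. The impulse responses $k$ of $1/B$ and
$l$ of $1/D$ are probability measures on $[0,\infty)$. Put
$\bar k(t)=k((t,\infty))$ and $\gamma_B=\min_j1/\sigma_j\ge1$, with
$\gamma_B=\infty$ if $B=1$. The plant is
\begin{equation}
 z=k*w,\qquad s(x)x'=z-x,\quad x(0)=0,\qquad y(t)=(l*x)(t-\delta).
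 \label{eq:plant}
\end{equation}
Every block is time invariant and at rest, so placing the delay at the
input gives the same map from $w$ to $y$. For $B=D=1$ and $\delta=0$, this
is the nonlinear plant of \citet{Tomov2026} with $a=1/s$.

For $1\le\tau<\infty$ and $0\le\delta_-\le\delta_+<\infty$, let
$\Pcal(\tau,\delta_-,\delta_+)$ be the class of pairs $(s,\delta)$ with
$s:\mathbb R\to[1,\tau]$ locally Lipschitz and
$\delta\in[\delta_-,\delta_+]$. The union over all finite $\tau$ is
$\Pcal(\infty,\delta_-,\delta_+)$. Define
\[
 \mu=1+\sum_j\sigma_j+\sum_j\sigma_j',\qquad
 S=\mu+\delta+\int_0^1(s(\xi)-1)\dd\xi,
\]
and, for $\alpha>0$,
\[
 A_e=\int|e|\dd t,\qquad A_u=\int|v|\dd t,\qquad
 \Mcal_\alpha=\sqrt{A_e^2+\alpha A_u^2}.
\]

\subsection{The bound and the signs at equality}

The first lemma joins the linear and nonlinear balances of
\citet{Tomov2026}.

\begin{lemma}[Area balance]
\label{lem:balance}
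If $v\in L^1$, then $x\to1$, $y\to1$, $e\in L^1$, and $\int(e+v)=S$.
Hence $\Mcal_\alpha\ge Sm_\alpha$, with equality if and only if
\begin{equation}
 e\ge0,\qquad v\ge0,\qquad \int v\dd t=\eps S.
 \label{eq:equality}
\end{equation}
\end{lemma}
\begin{proof}
Any one lag, with input $u$ and state $\xi$, satisfies
$|\xi-1|'\le-c_1|\xi-1|+c_2|u-1|$ for some $c_1,c_2>0$. Passing along the
chain shows that every state tends to one with integrable deviation.
The integral of $u-\xi$ equals the time constant for a linear lag, and
equals $\int_0^1s$ for the uncertain lag. The corresponding integral
across the delay is $\delta$. Adding gives $\int(w-y)=S$. Finally,
$S\le A_e+A_u\le\Mcal_\alpha/m_\alpha$ by Cauchy--Schwarz. Equality in
both steps means $e,v\ge0$ and $A_e=\alpha A_u$.
\end{proof}

\begin{lemma}[Signs at the uncertain lag]
\label{lem:signs}
(a) If $v\ge0$ and $x\le1$ on $[0,T]$, then $x'\ge0$ almost everywhere on
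$[0,T]$. (b) If $v\ge0$ and $y\le1$ on $[0,\infty)$, then $x\le1$ on
$[0,\infty)$.
\end{lemma}
\begin{proof}
We use the one-way crossing lemma of \citet{Tomov2026}. It states that,
when $w\ge1$ drives a chain of linear lags from rest, each state is
nondecreasing until it reaches one and is at least one afterwards. Thus
there is $t_0\in[0,\infty]$ such that $z$ is nondecreasing with values in
$[0,1)$ before $t_0$, and $z\ge1$ after $t_0$. If $B=1$, take $t_0=0$.

For $t<t_0$, variation of constants expresses $x(t)$ as an integral of
earlier values of $z$ against a nonnegative kernel of mass at most one.
Hence $x(t)\le z(t)<1$. After $t_0$ we have $z\ge1$. This proves (a).

If $x(t_1)>1$, then $t_1>t_0$. Since $s\ge1$, we have
$(x-1)'\ge-(x-1)$ from then on, so $x-1\ge ce^{-t}$ eventually, with
$c>0$. A lag with time constant $\sigma\le1$ preserves this property.
Indeed, its state satisfies
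$(e^{t/\sigma}(\xi-1))'\ge(c/\sigma)e^{(1/\sigma-1)t}$, and integration
gives $\xi-1\ge c'e^{-t}$ eventually, with $c'>0$. Therefore $y>1$
eventually, which proves (b).
\end{proof}

Thus $f$, $g$ and $b$ are nonnegative in every attaining response. Since
$z=1-\bar k+k*v$, the equation of the uncertain lag takes the form
\begin{equation}
 \boxed{g+b+\bar k=f+k*v.}
 \label{eq:key}
\end{equation}

\subsection{Controllers and indistinguishable plants}

A \emph{causal controller} is any deterministic rule that determines $w$
on $[0,t]$ from $y$ on $[0,t]$. We require that, with each plant of the
class, the loop have exactly one solution on each interval $[0,t]$. The
controller \emph{attains the bound on} a class if
$\Mcal_\alpha=Sm_\alpha$ for each plant in it, with that plant's own $S$.

Our lower bounds use only the following consequence of uniqueness.
Suppose that the closed-loop command for one plant would give the same
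output on $[0,t]$ if applied to a second plant. Then the two closed-loop
commands agree on $[0,t]$.

The second plant will usually be obtained as follows. Take a response with
nondecreasing $x$, a time $T\ge0$, and $\eta>0$. Keep the delay. Keep $s$
on $(-\infty,x(T)]$, replace it by one on $[x(T)+\eta,\infty)$, and
interpolate affinely in between. We call this plant \emph{released at
$T$}. It belongs to the same class. In closed loop it has the same state
$x$ on $[0,T]$ and the same command on $[0,T+\delta]$.

\section{A necessary condition for every causal controller}
\label{sec:necessary}

In this section $\tau<\infty$, and a causal controller attains the bound
on $\Pcal(\tau,\delta_-,\delta_+)$.

\subsection{A ceiling on the accumulated command area}

By \eqref{eq:equality}, the total command area must be $\eps S$, and area
that has been spent cannot be taken back. The controller does not know
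$S$. It must therefore respect the least value of $S$ compatible with its
observations. For a plant $(s,\delta)$, put
\begin{equation}
 L(t)=\mu+\max\{\delta_-,\min(t,\delta)\}+\int_0^tb(r-\delta)\dd r,
 \qquad R(t)=\eps L(t)-\int_0^tv\dd r.
 \label{eq:L}
\end{equation}
Then $L(0)=\mu+\delta_-$, $L(\infty)=S$, and
$L'(t)=\one_{(\delta_-,\delta)}(t)+b(t-\delta)\ge0$.

\begin{lemma}[Command ceiling]
\label{lem:ceiling}
For every plant in the class, $R\ge0$. If $\psi$ is nondecreasing and
locally absolutely continuous, with $\psi(0)=1$, then
\begin{equation}
 \int\psi v=\eps L(0)+\eps\int\psi L'+\int\psi'R
 \qquad\text{in }[0,\infty].
 \label{eq:dominance}
\end{equation}
\end{lemma}
\begin{proof}
For $t\le\delta$, the plant with $s\equiv1$ and delay
$\max\{\delta_-,t\}$ also has zero output on $[0,t]$. Its intercept is
$L(t)$. Its centered command is nonnegative, has area $\eps L(t)$, and
agrees with $v$ on $[0,t]$. Hence $R(t)\ge0$.

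For $t>\delta$, argue in the same way with the plant released at
$t-\delta$. Its intercept is at most
\[
 \mu+\delta+\int_0^{x(t-\delta)}(s(\xi)-1)\dd\xi+\eta\tau=L(t)+\eta\tau.
\]
Letting $\eta\downarrow0$ gives $R(t)\ge0$.

Since $\int v=\eps L(\infty)$, we have
$\int_t^\infty v=\eps\int_t^\infty L'+R(t)$. Multiply by $\psi'(t)$,
integrate, and apply Tonelli's theorem. Adding $\int v=\eps L(\infty)$ to
the result gives \eqref{eq:dominance}.
\end{proof}

The function $R$ is continuous and $R(0)>0$. Thus $J_R(\gamma)>0$ for
every $\gamma$.

\subsection{Two identities for exponential moments}

For the rest of this section take $\delta=\delta_+$, and define
\begin{align*}
 Q(\gamma)&=\eps\bigl[(\mu+\delta_-)\gamma
             +e^{\gamma\delta_+}-e^{\gamma\delta_-}\bigr],\\
 \Delta(\gamma)&=\eps(\tau-1)\gamma e^{\gamma\delta_+}
             -(\tau\gamma-1)B(-\gamma).
\end{align*}
Conditions \eqref{eq:C1} and \eqref{eq:C2} say that $Q(\gamma)<1$ and
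$\Delta(\gamma)\le0$. The function $Q$ increases strictly from $Q(0)=0$ to
infinity. Let $\gamma_Q$ be the solution of $Q(\gamma_Q)=1$.

Taking $\psi=e^{\gamma t}$ with $\gamma>0$ in \eqref{eq:dominance} gives
\begin{equation}
 \gamma J_v(\gamma)
 =Q(\gamma)+\eps\gamma e^{\gamma\delta_+}J_b(\gamma)+\gamma^2J_R(\gamma).
 \label{eq:info}
\end{equation}
The plant supplies a second identity. Suppose $0<\gamma<\gamma_B$ and
$J_g(\gamma)<\infty$. Then $J_b\le(\tau-1)J_g$ is finite, and Tonelli's
theorem gives
\[
 \gamma J_f=J_g-1,\qquad
 \gamma J_{\bar k}=\frac1{B(-\gamma)}-1,\qquad
 J_{k*v}=\frac{J_v}{B(-\gamma)}.
\]
Taking moments in \eqref{eq:key} shows that $J_v(\gamma)$ is finite and
that
\begin{equation}
 \gamma J_v(\gamma)-1
 =B(-\gamma)\bigl[(\gamma-1)J_g(\gamma)+\gamma J_b(\gamma)\bigr].
 \label{eq:moment}
\end{equation}

\begin{theorem}[Necessary condition]
\label{thm:necessary}
If a causal controller attains the bound on
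$\Pcal(\tau,\delta_-,\delta_+)$, where $\tau<\infty$, then
\eqref{eq:C1} and \eqref{eq:C2} hold for some real
$\gamma\in[1,\gamma_B]$.
\end{theorem}
\begin{proof}
\emph{Step 1: plants that are fast near the target.}
Suppose that $s=1$ in a neighborhood of one. Then $b$ is integrable and
has compact support. By \eqref{eq:key}, $f'\le-f+\bar k+b$. It follows
that $J_f(\gamma)$, and hence $J_g(\gamma)$, is finite for $0<\gamma<1$.
Discard the negative term $(\gamma-1)J_g$ in \eqref{eq:moment}, insert
\eqref{eq:info}, and let $\gamma\uparrow1$. This gives
\begin{equation}
 Q(1)+J_R(1)+\bigl[\eps e^{\delta_+}-B(-1)\bigr]J_b(1)\le1.
 \label{eq:released}
\end{equation}
The plant $s\equiv1$ has $b=0$. Therefore $Q(1)<1$, that is,
$\gamma_Q>1$.

Assume now that the conclusion is false. Then
\begin{equation}
 \Delta(\gamma)>0\qquad\text{whenever }1\le\gamma\le\gamma_B
 \text{ and }\gamma<\gamma_Q.
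 \label{eq:contrary}
\end{equation}
Since $\Delta(1)=(\tau-1)[\eps e^{\delta_+}-B(-1)]$, both of these factors
are positive.

\emph{Step 2: the slowest plant must settle quickly.}
From here on, the signals are those of the plant $s\equiv\tau$, so that
$b=(\tau-1)g$. If $x(T)<1$, release this plant at $T$ with
$\eta<1-x(T)$. Applying \eqref{eq:released} to the released plant gives
\[
 \Delta(1)\int_0^Te^tg(t)\dd t\le1.
\]
If $x$ ever reaches one, then $g$ vanishes afterwards. Hence
$J_g(1)<\infty$ in all cases.

\emph{Step 3: a largest finite moment exists.}
For this plant, \eqref{eq:moment} becomes
\[
 \gamma J_v(\gamma)-1=(\tau\gamma-1)B(-\gamma)J_g(\gamma).
\]
The left side is strictly increasing in $\gamma$. It vanishes at
$\gamma=1/\tau<1\le\gamma_B$, so it cannot tend to zero as
$\gamma\uparrow\gamma_B$. Consequently $J_g(\gamma_B)=\infty$ whenever
$\gamma_B$ is finite. The interval
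\[
 \Gamma=\{\gamma:\ 1\le\gamma\le\min(\gamma_Q,\gamma_B),\
                  J_g(\gamma)<\infty\}
\]
therefore contains one and does not contain $\gamma_B$. For
$\gamma\in\Gamma$, comparison with \eqref{eq:info} gives
\begin{equation}
 \boxed{\Delta(\gamma)J_g(\gamma)+\gamma^2J_R(\gamma)=1-Q(\gamma).}
 \label{eq:master}
\end{equation}

Let $\gamma_*=\sup\Gamma$. By \eqref{eq:contrary} and continuity,
$\Delta\ge0$ on $\Gamma$. Thus $Q\le1-J_R(1)$ on $\Gamma$, and so
$\gamma_*<\gamma_Q$. By \eqref{eq:contrary} again, $\Delta$ has a positive
minimum on $[1,\gamma_*]$. Identity \eqref{eq:master} then bounds $J_g$
uniformly on $\Gamma$. Monotone convergence gives $\gamma_*\in\Gamma$. In
particular, $\gamma_*<\min(\gamma_Q,\gamma_B)$.

\emph{Step 4: that moment can be increased.}
Choose $\gamma_*<\lambda<\min(\gamma_Q,\gamma_B)$ and $T>0$, and put
\[
 \psi(t)=\exp\{\gamma_*t+(\lambda-\gamma_*)\min(t,T)\},\qquad
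 I_T=\int\psi g<\infty.
\]
This weight satisfies $\psi\le e^{\lambda t}$, $\psi'\le\lambda\psi$, and
$\psi(t+r)\ge e^{\gamma_*r}\psi(t)$ for $r\ge0$. Since
$f(t)=\int_t^\infty g$, we obtain
\[
 \int\psi f=\int g(t)\int_0^t\psi(r)\dd r\dd t\ge\frac{I_T-1}{\lambda}.
\]
The shift inequality for $\psi$ and \eqref{eq:dominance} give
\[
 \int\psi\,(k*v)\ge\frac1{B(-\gamma_*)}\int\psi v
 \ge\frac{\eps(\tau-1)e^{\gamma_*\delta_+}}{B(-\gamma_*)}\,I_T.
\]
Multiply \eqref{eq:key} by $\psi$, integrate, and use these two estimates:
\[
 \left[\frac{\eps(\tau-1)e^{\gamma_*\delta_+}}{B(-\gamma_*)}
       +\frac1\lambda-\tau\right]I_T\le J_{\bar k}(\lambda)+\frac1\lambda.
\]
The right side is finite and does not depend on $T$. As
$\lambda\downarrow\gamma_*$, the bracket tends to
$\Delta(\gamma_*)/[\gamma_*B(-\gamma_*)]>0$. Fix $\lambda$ for which the
bracket is positive, and let $T\to\infty$. Then $J_g(\lambda)<\infty$,
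which contradicts the definition of $\gamma_*$.
\end{proof}

\section{A controller that fills the necessary range}
\label{sec:sufficient}

\subsection{Following the ceiling}

The slack $R$ enters \eqref{eq:master} as a cost. This suggests raising the
command area to its ceiling at once and keeping it there. For $\rho>0$,
define
\begin{equation}
 \boxed{v(t)=v_0(t)+\eps b(t-\delta),\qquad
 v_0=\eps\Bigl[\frac{\mu+\delta_-}{\rho}\one_{[0,\rho)}
              +\one_{(\delta_-,\delta)}\Bigr].}
 \label{eq:law}
\end{equation}
The law needs neither $s$ nor advance knowledge of $\delta$. While the
output is still zero, it applies $w\ge1$. Hence $\delta$ is observed as
$\inf\{t:y(t)\ne0\}$. After that time, the identity $b=z-x-x'$ gives
\begin{equation}
 b(t-\delta)=(k*w)(t-\delta)-(1+\partial_t)D(\partial_t)y(t),
 \label{eq:observer}
\end{equation}
and the right side is available to the controller.

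In terms of the plant states, $b=(1-1/s(x))(z-x)$. For $\delta>0$, the
loop has a unique global solution by the method of steps. For $\delta=0$,
it is an ordinary differential equation that is locally Lipschitz in the
state and has linear growth. If also $B=1$, one first solves
\eqref{eq:law} for $w$, which is possible because $0\le\eps(1-1/s)\le\eps<1$.
Thus \eqref{eq:law} is a causal controller.

\begin{theorem}[Exact attainment range]
\label{thm:main}
Let $1\le\tau<\infty$ and $\alpha>0$. A causal controller attaining the
bound on $\Pcal(\tau,\delta_-,\delta_+)$ exists if and only if some real
$\gamma\in[1,\gamma_B]$ satisfies
\[
 \boxed{\begin{aligned}
 (\mu+\delta_-)\gamma+e^{\gamma\delta_+}-e^{\gamma\delta_-}&<1+\alpha,\\
 (\tau-1)\gamma e^{\gamma\delta_+}&\le(1+\alpha)(\tau\gamma-1)B(-\gamma).
 \end{aligned}}
\]
In that case \eqref{eq:law} is such a controller for every sufficiently
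small $\rho$, and all its outputs are nondecreasing from zero to one.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:necessary} gives necessity. For sufficiency, use
\eqref{eq:C1} to choose $\rho$ so small that
\begin{equation}
 j:=\eps\Bigl[(\mu+\delta_-)\frac{e^{\gamma\rho}-1}{\rho}
     +e^{\gamma\delta_+}-e^{\gamma\delta_-}\Bigr]<1.
 \label{eq:rho}
\end{equation}
Then $\gamma J_{v_0}(\gamma)\le j$ for every delay in the interval.

Fix a plant, and temporarily replace $b$ by $\max(b,0)$ in
\eqref{eq:law}. The modified loop has a global solution for the same
reasons as before, and now $v\ge0$. We claim that $x<1$ at all times.

Otherwise, let $T$ be the first time with $x(T)=1$. By
Lemma~\ref{lem:signs}(a), $g\ge0$ and $0\le b\le(\tau-1)g$ on $[0,T]$. Put
$G=\int_0^Te^{\gamma t}g$ and $H=\int_0^Te^{\gamma t}b$. Since $f(0)=1$
and $f(T)=0$, integration by parts gives
$\gamma\int_0^Te^{\gamma t}f=G-1$. Multiplying \eqref{eq:key} by
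$\gamma e^{\gamma t}$ and integrating yields
\begin{equation}
 1+(\gamma-1)G+\gamma H
 =\gamma\int_0^Te^{\gamma t}(k*v_0-\bar k)\dd t
  +\eps\gamma\int_0^Te^{\gamma t}(k*b)(t-\delta)\dd t.
 \label{eq:finite}
\end{equation}

The first term on the right is the average, with respect to
$k(\mathrm dr)$, of
\[
 \gamma\int_0^Te^{\gamma t}\bigl[v_0(t-r)-\one_{\{t<r\}}\bigr]\dd t.
\]
For $r>T$ this quantity is negative. For $r\le T$ it is at most
$e^{\gamma r}j-(e^{\gamma r}-1)\le j$. The first term is therefore at most
$j$.

If $\tau=1$, the second term is zero. If $\tau>1$, then \eqref{eq:C2}
forces $B(-\gamma)>0$, so $\gamma<\gamma_B$. In that case the second term
is at most
\[
 \frac{\eps\gamma e^{\gamma\delta_+}}{B(-\gamma)}H
 \le\frac{\tau\gamma-1}{\tau-1}H
 =\gamma H+\frac{\gamma-1}{\tau-1}H
 \le\gamma H+(\gamma-1)G.
\]
In both cases \eqref{eq:finite} gives $1\le j$, contrary to
\eqref{eq:rho}. This proves the claim.

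Lemma~\ref{lem:signs}(a) now gives $g,b\ge0$ on $[0,\infty)$. The modified
solution is therefore the solution of the original loop. Since
$\int b\le\tau-1$, we have $v\in L^1$, and Lemma~\ref{lem:balance} gives
$x\to1$. Hence $\int b=\int_0^1(s-1)$ and $\int v=\eps S$. The output is a
delayed average of the nondecreasing function $x\le1$, so it is
nondecreasing and $e\ge0$. All three conditions in \eqref{eq:equality}
hold.
\end{proof}

The parameters $\tau$ and $\delta_+$ enter the controller only through
the choice of the pulse width $\rho$.

\subsection{A proper linear realization and its stability}

When the delay is known, no onset has to be detected, and the derivatives
in \eqref{eq:observer} can be filtered. Let $q=\deg D+2$ and $0<\rho\le1$.
Writing $W$, $Y$ and $Y_r$ for the transforms of the command, output and
reference, consider
\begin{equation}
 W=Y_r+\frac{\eps}{(1+\rho p)^q}
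 \Bigl[(\mu+\delta)pY_r+\frac{e^{-\delta p}}{B(p)}W-(1+p)D(p)Y\Bigr].
 \label{eq:linear}
\end{equation}
Each of the three filtered terms is realized as a stable, strictly proper
block. For the stability statement, place the plant delay at its input and
hold the reference at one. The loop state consists of all lag and filter
states and of the contents of the two delay lines, the latter measured in
$L^2$.

\begin{theorem}[Linear feedback suffices for a known delay]
\label{thm:linear}
Let $\tau<\infty$. If some causal controller attains the bound on
$\Pcal(\tau,\delta,\delta)$ at a weight $\alpha_0$, then
\eqref{eq:linear} attains it at every weight $\alpha>\alpha_0$, for
sufficiently small $\rho$. Moreover, for every $\alpha>0$, every
$0<\rho\le1$, and every plant of this class, \eqref{eq:linear} makes the
equilibrium $w=y=1$ globally exponentially stable.
\end{theorem}
\begin{proof}
Let $\varphi\ge0$ be the impulse response of $(1+\rho p)^{-q}$. For the
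unit step from rest, \eqref{eq:observer} turns \eqref{eq:linear} into
\[
 v(t)=\eps(\mu+\delta)\varphi(t)+\eps(\varphi*b)(t-\delta).
\]
Take $\gamma$ from Theorem~\ref{thm:main} at the weight $\alpha_0$, and
repeat that proof with $v_0=\eps(\mu+\delta)\varphi$. Now
$j=\eps\gamma(\mu+\delta)(1-\rho\gamma)^{-q}$, and the bound on the second
term in \eqref{eq:finite} is multiplied by $(1-\rho\gamma)^{-q}$. At the
weight $\alpha$, condition \eqref{eq:C2} is strict if $\tau>1$. Both
estimates therefore survive for small $\rho$. Since $\int\varphi=1$, the
areas are unchanged, and the bound is attained.

For stability we use a storage function of Popov type. Put $\xi=x-1$,
$\zeta=z-1$, and $u=\zeta-\xi=s(x)\xi'$. Then $|b|\le|u|$. For arbitrary
initial data,
\[
 v=\eps\varphi*b+n_1,\qquad
 \zeta(t)=\eps(k*\varphi*b)(t-\delta)+n_2(t),
\]
where $n_1,n_2$ are free responses of delay lines and of linear blocks
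with poles at most $-1$. Let $d_0$ be the norm of the initial deviation
from equilibrium. For $0<\beta\le1/2$, write
$\|h\|^2=\int_0^Te^{2\beta t}h^2\dd t$. Then $\|n_i\|\le Cd_0$, with $C$
independent of $T$ and of the initial data. Choose $\beta$ so small that
\[
 \kappa:=\frac{\eps e^{\beta\delta}}{B(-\beta)(1-\rho\beta)^q}
 <1-8\beta\tau.
\]
This is possible because $\eps<1$. Young's inequality gives
$\|\zeta\|\le\kappa\|u\|+Cd_0$, and hence $\|\xi\|\le2\|u\|+Cd_0$.

The function $E(\xi)=\int_0^\xi r\,s(1+r)\dd r$ lies between $\xi^2/2$ and
$\tau\xi^2/2$, and it satisfies $u^2+(E(\xi))'=u\zeta$. Multiplying by
$e^{2\beta t}$ and integrating gives
\begin{align*}
 \|u\|^2+e^{2\beta T}E(\xi(T))
 &\le E(\xi(0))+\|u\|\,\|\zeta\|+\beta\tau\|\xi\|^2\\
 &\le(\kappa+8\beta\tau)\|u\|^2+Cd_0\|u\|+C'd_0^2.
\end{align*}
Thus $\|u\|$, $\|\xi\|$, $\|v\|$ and $e^{\beta T}|\xi(T)|$ are bounded by
a constant times $d_0$, uniformly in $T$. Every remaining state belongs to
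a stable linear system or a delay line driven by $v$ and $\xi$. It
therefore obeys the same exponential bound.
\end{proof}

\section{Explicit ranges and the order of the lags}
\label{sec:explicit}

\begin{corollary}[A known lag, and a lag with no upper bound]
\label{cor:infinite}
The bound is attainable on $\Pcal(1,\delta_-,\delta_+)$ if and only if
\begin{equation}
 \mu+\delta_-+e^{\delta_+}-e^{\delta_-}<1+\alpha.
 \label{eq:delayonly}
\end{equation}
It is attainable on $\Pcal(\infty,\delta_-,\delta_+)$ if and only if
\eqref{eq:delayonly} holds together with
\begin{equation}
 \boxed{e^{\delta_+}\le(1+\alpha)\prod_j(1-\sigma_j).}
 \label{eq:infinite}
\end{equation}
In particular, let $B=D=1$. On $\Pcal(\infty,\delta,\delta)$ the condition
is $\delta\le\log(1+\alpha)$. On $\Pcal(\tau,0,\delta_+)$ it is
$\delta_+<\log(1+\alpha)$, for every $\tau\in[1,\infty]$.
\end{corollary}
\begin{proof}
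Condition \eqref{eq:C1} at any $\gamma\ge1$ implies the same condition at
$\gamma=1$, which is \eqref{eq:delayonly}. For $\tau=\gamma=1$, both sides
of \eqref{eq:C2} vanish. This proves the first statement.

If \eqref{eq:delayonly} and \eqref{eq:infinite} hold, then $\gamma=1$
works for every $\tau$. The width chosen in \eqref{eq:rho} does not depend
on $\tau$, so one controller serves the whole union. Conversely,
\eqref{eq:C2} with $1\le\gamma\le\gamma_B$ implies
$(\tau-1)e^{\delta_+}\le(1+\alpha)\tau B(-1)$. Letting $\tau\to\infty$
gives \eqref{eq:infinite}. The last two assertions follow on setting
$\mu=1$ and using $\log(1+\alpha)<\alpha$.
\end{proof}

For a single lag, the logarithm has a direct reading. While a very slow
plant stays near zero, the required area ratio calls for the command
$1+1/\alpha$. If the plant then becomes a unit lag, its state reaches
$(1+1/\alpha)(1-e^{-\delta})$ before the controller can react. This value
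is at most one exactly when $\delta\le\log(1+\alpha)$.

\begin{corollary}[The uncertainty margin of a single lag]
\label{cor:margin}
Let $B=D=1$ and $\log(1+\alpha)<\delta<\alpha$. Put
\begin{equation}
 \tau_*=1+\max_{1\le\gamma\le(1+\alpha)/(1+\delta)}
 \frac{(1+\alpha)(\gamma-1)}{\gamma(e^{\gamma\delta}-1-\alpha)}.
 \label{eq:margin}
\end{equation}
The bound is attainable on $\Pcal(\tau,\delta,\delta)$ for $\tau<\tau_*$
and is not attainable for $\tau>\tau_*$. Moreover $1<\tau_*<1+1/\delta$.
\end{corollary}
\begin{proof}
Condition \eqref{eq:C1} is $\gamma<(1+\alpha)/(1+\delta)$. Condition
\eqref{eq:C2} rearranges to
$(\tau-1)\gamma(e^{\gamma\delta}-1-\alpha)\le(1+\alpha)(\gamma-1)$. This
gives \eqref{eq:margin}. The quotient there is positive for $\gamma>1$. It
is less than $1/\delta$, because
$\eps e^{\gamma\delta}-1>e^{(\gamma-1)\delta}-1\ge(\gamma-1)\delta$.
\end{proof}

\begin{corollary}[Position of the uncertain lag]
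\label{cor:position}
Consider $N\ge2$ lags and a known delay $\delta\ge0$, where the $N-1$ known
lags have time constant one. If the uncertain lag comes first, the bound
is attainable on $\Pcal(\infty,\delta,\delta)$ if and only if
$\alpha>N+\delta-1$ and $\alpha\ge e^\delta-1$. In any other position, the
bound is not attainable on $\Pcal(\tau,\delta,\delta)$ for any $\tau>1$ and
any $\alpha>0$.
\end{corollary}
\begin{proof}
In the first case apply Corollary~\ref{cor:infinite} with $B=1$ and
$\mu=N$. In the second, $\gamma_B=1$ forces $\gamma=1$. The right side of
\eqref{eq:C2} is then zero, while its left side is positive.
\end{proof}

The second argument needs only one unit lag ahead of the uncertain lag.
It applies even at zero delay, so Tomov's model-free nonlinear theorem
cannot be extended to all chains of two lags.

\section{Beyond the range: the loss and the role of nonlinearity}
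\label{sec:beyond}

In this section $B=D=1$ and the delay is known.

\subsection{The exact loss under monotone tracking}

\begin{theorem}[Minimax ratio for monotone controllers]
\label{thm:loss}
Let $\delta>\log(1+\alpha)$. Consider the causal controllers that give
$v\in L^1$ and a nondecreasing output for every plant in
$\Pcal(\infty,\delta,\delta)$. No sign is imposed on $v$. Over these
controllers,
\begin{equation}
 \boxed{\min\ \sup_s\frac{\Mcal_\alpha}{Sm_\alpha}
 =\sqrt{1+\frac{\bigl(1-(1+\alpha)e^{-\delta}\bigr)^2}{\alpha}}.}
 \label{eq:loss}
\end{equation}
\end{theorem}
\begin{proof}
Put $\phi(u)=(1-u)^2+\alpha u^2$. The right side of \eqref{eq:loss} is
$\sqrt{\phi(e^{-\delta})}/m_\alpha$. By Corollary~\ref{cor:infinite}, the
controller \eqref{eq:law} designed for the weight $e^\delta-1$ gives a
nondecreasing output with $A_u=e^{-\delta}S$ and $A_e=(1-e^{-\delta})S$
for every plant. It therefore achieves this value.

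For the lower bound, take any controller of the stated kind and the plant
$s\equiv\tau$. Release this plant at a time $T$. The signals of the
released plant satisfy
\[
 f_\eta'=-f_\eta-v+b_\eta\quad\text{on }[T,T+\delta],\qquad
 f_\eta(T)=f(T),
\]
where $v$ is the command of the original plant. Monotonicity of the
released response gives $f_\eta\ge0$, $b_\eta\ge0$, and
$\int_T^\infty b_\eta\le\eta\tau$. Solve this equation, use
$f_\eta(T+\delta)\ge0$, and let $\eta\downarrow0$. The result is
\[
 \int_0^\delta e^rv(T+r)\dd r\le f(T)\qquad(T\ge0).
\]
Put $U=\int v$, so that $\int f=\tau-U$ by Lemma~\ref{lem:balance}.
Integration over $T$ yields
\[
 e^\delta U\le\tau+(e^\delta-1)\int_0^\delta|v|\dd t.
\]
The last integral does not depend on $\tau$, because the output is zero on
$[0,\delta]$. Since $S=\tau+\delta$, we obtain
$\limsup_{\tau\to\infty}U/S\le e^{-\delta}<\eps$. Finally,
$A_e\ge|S-U|$ and $A_u\ge|U|$ give $\Mcal_\alpha^2/S^2\ge\phi(U/S)$, and
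$\phi$ is decreasing on $(-\infty,\eps]$.
\end{proof}

\subsection{An unknown constant time constant}

The released plants are nonlinear, so one may ask whether the exponential
dependence on the delay comes from nonlinearity alone. A constant time
constant can be identified as soon as the output moves. Even then a
similar obstruction remains.

\begin{proposition}[Linear plants with an unknown lag]
\label{prop:constant}
Let $\delta>0$ and $1\le\tau<\infty$. One causal controller attains the
bound for all the plants $e^{-\delta p}/(1+cp)$, $1\le c\le\tau$, if and
only if
\begin{equation}
 1+\delta+(c-1)e^{\delta/c}<(1+\alpha)c
 \qquad\text{for every }c\in[1,\tau].
 \label{eq:constant}
\end{equation}
\end{proposition}
\begin{proof}
Here $e^{t/c}f(t)=1-c^{-1}\int_0^te^{r/c}v(r)\dd r$. For $v\ge0$, the
output therefore stays at most one exactly when $J_v(1/c)\le c$.

All these plants receive the same command on $[0,\delta]$. Attainment for
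$c=1$ limits its centered area there to $\eps(1+\delta)$. Attainment for
another $c$ requires the total area $\eps(c+\delta)$, so at least
$\eps(c-1)$ is spent after time $\delta$. As the command contains no
impulse, $J_v(1/c)>\eps[1+\delta+(c-1)e^{\delta/c}]$. This proves
necessity.

For sufficiency, apply a rectangular pulse $v$ of area $\eps(1+\delta)$ on
$[0,\rho]$. The value $y(\delta+\rho)$ determines $c$. Apply a second pulse
of area $\eps(c-1)$ on $[\delta+\rho,\delta+2\rho]$. By
\eqref{eq:constant} and compactness of $[1,\tau]$, a small $\rho$ gives
$J_v(1/c)\le c$ for all $c$. Then \eqref{eq:equality} holds.
\end{proof}

If $\delta>1$ and $\tau\ge\delta/(\delta-1)$, the choice
$c=\delta/(\delta-1)$ shows that $1+\alpha>e^{\delta-1}/\delta$ is
necessary. For each fixed $\tau>1$, the required weight therefore grows
exponentially with the delay even on this linear family.

\section{Examples}
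\label{sec:examples}

The numbers in this section are evaluations of closed formulas or values
quoted from \citet{Tomov2026}. No simulation is used.

Take a single lag and $\alpha=1$. For the known unit lag, Tomov proves
attainment by PI control up to $\delta=1/(2\mathrm e-1)\approx0.225$, and
by an internal model for $\delta<1$. His static law $v=e/\alpha$, applied
to the delayed unit lag, gives $h'(t)=-(e^\delta/\alpha)h(t-\delta)$ for
$h=e^tf$ and $t>\delta$. Every nontrivial solution of
$h'(t)=-ch(t-\delta)$ changes sign when $c\delta>1/\mathrm e$
\citep{GyoriLadas1991}. That law therefore overshoots once $\delta$
exceeds $0.2784\ldots$, even on the linear plant.

The controller \eqref{eq:law} attains the bound for every bounded $s\ge1$
up to $\delta=\log2\approx0.693$, and no causal controller goes further.
At $\delta=0.8$, the maximum in \eqref{eq:margin} occurs at $\gamma=10/9$
and gives $\tau_*=1+1/[5(e^{8/9}-2)]\approx1.46$. At $\delta=1$, the ratio
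in \eqref{eq:loss} is approximately $1.034$.

Next take Tomov's example with three unit lags, $\alpha=9$, and nominal
delay two. He tests his controller at the delays $1.98$, $2.02$ and
$2.05$. At the last of these he reports $\Mcal_9\approx4.8093$, whereas
the bound is $5.05\sqrt{0.9}\approx4.7909$. On the interval
$[0,\delta_+]$, condition \eqref{eq:delayonly} reads $e^{\delta_+}<8$, and
$e^{2.05}\approx7.77$. One controller therefore attains the bound for
every delay in $[0,2.05]$. By \eqref{eq:infinite}, it still does so when
the first lag has any bounded time constant $s(x)\ge1$. By
Corollary~\ref{cor:position}, no controller does so when the uncertainty
lies in the second or third lag.

\section{Interpretation and scope}
\label{sec:scope}

The two inequalities describe two demands on one decay rate $\gamma$.
Condition \eqref{eq:C1} limits the exponential moment of the command $v_0$,
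whose area is fixed by the time the output first moves. Condition
\eqref{eq:C2} limits the moment of the later corrections, which reach the
uncertain lag only after the delay and the upstream lags. This explains
the asymmetry between the known lags. Those placed downstream can be
inverted from the measurement, so they enter only through the sum $\mu$.
Those placed upstream also enter through $B(-\gamma)$.

The sufficiency results assume a known unit gain, exact measurement, and
no bound on the amplitude or rate of the command. The initial pulse
becomes narrow near the boundary of \eqref{eq:C1}. For an unknown delay,
the controller detects the first motion of the output exactly, and the
stability theorem does not cover that switching law. Restricting the
controller or its commands cannot invalidate the necessity results.

Three further limits should be kept in mind. Only one lag is uncertain,
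and it is at least as slow as every known lag. The class has no uniform
bound on the slope of $s$, and such a bound may enlarge the range; for a
single lag, Proposition~\ref{prop:constant} limits that enlargement.
Finally, failure of exact attainment need not mean a large loss.
Theorem~\ref{thm:loss} measures the loss only for a single lag and for
monotone controllers. The minimax value when overshoot is allowed remains
open.

\section{Conclusion}
\label{sec:conclusion}

For delayed positive cascades with one uncertain dominant lag,
simultaneous attainment of the MIACE bound is decided by
\eqref{eq:C1} and \eqref{eq:C2}. Causality imposes a ceiling on the
accumulated command area, and the controller that follows this ceiling
succeeds whenever any causal controller does. Tomov's model-free
first-order result extends, for time constants bounded below by one, to
the known delays $\delta\le\log(1+\alpha)$ and to no larger delay. It does
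not survive the insertion of a unit lag ahead of the uncertain one.

\begin{thebibliography}{99}\small

\bibitem[Darbha(2003)]{Darbha2003}
S.~Darbha. On the synthesis of controllers for continuous time LTI systems
that achieve a non-negative impulse response. \emph{Automatica},
39:159--165, 2003.

\bibitem[Garcia and Morari(1982)]{GarciaMorari1982}
C.~E. Garcia and M.~Morari. Internal model control. 1. A unifying review
and some new results. \emph{Industrial \& Engineering Chemistry Process
Design and Development}, 21:308--323, 1982.

\bibitem[Gulgonul(2026)]{Gulgonul2026}
S.~Gulgonul. Monotonic, minimum-settling-time PI tuning for
first-order-plus-dead-time plants: a tangency characterization.
arXiv:2606.22217, 2026.

\bibitem[Gy\H{o}ri and Ladas(1991)]{GyoriLadas1991}
I.~Gy\H{o}ri and G.~Ladas. \emph{Oscillation Theory of Delay Differential
Equations with Applications}. Clarendon Press, Oxford, 1991.

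\bibitem[Ho(2026)]{Ho2026}
D.~Ho. Consistent model chasing is minimax optimal: the exact value of
scalar adversarial adaptive control under large parametric uncertainty.
arXiv:2608.13651, 2026.

\bibitem[Middleton and Miller(2007)]{MiddletonMiller2007}
R.~H. Middleton and D.~E. Miller. On the achievable delay margin using LTI
control for unstable plants. \emph{IEEE Transactions on Automatic
Control}, 52:1194--1207, 2007.

\bibitem[Taghavian(2025)]{Taghavian2025}
H.~Taghavian. Fundamental limitations of monotonic tracking systems.
arXiv:2508.08844, 2025.

\bibitem[Tomov(2026)]{Tomov2026}
L.~P. Tomov. MIACE and monotone tracking: exact tuning for first-order
plants and positive cascades with pure delay. arXiv:2610.32401, 2026.

\bibitem[Xie and Guo(2000)]{XieGuo2000}
L.-L. Xie and L.~Guo. How much uncertainty can be dealt with by feedback?
\emph{IEEE Transactions on Automatic Control}, 45:2203--2217, 2000.

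\bibitem[Youcef-Toumi and Ito(1990)]{YoucefToumiIto1990}
K.~Youcef-Toumi and O.~Ito. A time delay controller for systems with
unknown dynamics. \emph{Journal of Dynamic Systems, Measurement, and
Control}, 112:133--142, 1990.

\end{thebibliography}
\end{document}
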